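# HOW FAR THE STRONG ORDER OF ROBUST NONPARAMETRIC REGRESSION CAN BE IMPROVED: A FRACTIONAL FISHER INFORMATION

Claude

*Autonomous unpublished manuscript*

## Summary

Boente and Fraiman (1990) estimate the center of a symmetric conditional law at a point $x\in R^d$ with almost sure error $O((\log n/n)^{1/(d+2)})$. They assume that the conditional distribution function is Lipschitz at $x$ in the supremum norm. We study their model for each continuous symmetric error law.

The order $(\log\log n/n)^{1/(d+2)}$ is always attainable. It is optimal if and only if a fractional Fisher information, which depends on $d$, is finite. For a known Hölder continuous error distribution function, we give lower and upper bounds that agree up to constants and a factor $\log n$ in the sample size. For semicircle errors and $d=1$, the optimal order is $(\log\log n/(n\log n))^{1/3}$. In that case weighted M-estimates with an odd increasing score and a nonrandom scale have worst-case error at least of order $n^{-1/3}$.

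## 1. Introduction

Consider independent copies $(X_i,Y_i)$ of a vector $(X,Y)\in R^d\times R$, and fix a point $x$. Boente and Fraiman (1990) study the solution $g_n(x)$ of

$$\sum_{i=1}^n W_{ni}(x)\,\Psi\big((Y_i-g_n(x))/s_n(x)\big)=0,\tag{1.1}$$

where the weights depend on $X_1,\dots,X_n$ and $s_n(x)$ is a scale. Their strong rates rest on three hypotheses about $(X,Y)$, whose labels we keep. Write $F_t(y)=F(y-t)$.

**H4.** The density $f$ of $X$ exists, is continuous at $x$, and $f(x)>0$.

**H5.** $F(\cdot|X=x)=F_{g(x)}$, where the *error law* $F$ is continuous and symmetric about $0$.

**H6.** $\|F(\cdot|X=u)-F(\cdot|X=x)\|_\infty\le c\|u-x\|$ for all $u$.

They require H6 only near $x$, which gives the form above after enlarging $c$. We read H5, like H4 and H6, as a condition at the point $x$ alone. With the best weights it allows, their Theorem 2.1 gives the almost sure order $(\log n/n)^{1/(d+2)}$. We ask, for each $F$, how much better any estimate can do.

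The exponent cannot be improved for normal errors (Stone, 1980). For smooth conditional laws, Young, Shah and Samworth (2026) obtain local risks governed by the Fisher information. For additive errors whose density behaves like $z^\alpha$ at distance $z$ from an endpoint, faster rates appear as soon as $\alpha<1$. See Hall and Van Keilegom (2009), Jirak, Meister and Reiß (2014), and Drees, Neumeyer and Selk (2019). In the location model, Compton and Valiant (2025) study when the Hellinger modulus of Donoho and Liu (1991) gives the rate. Iterated logarithm lower bounds in regular models are due to Farrell (1964) and Duchi and Haque (2024).

These results do not settle the question under H6. That hypothesis lets the shape of the law change with $u$, so a feature of $F$ of mass $m$ can be erased at distance about $m/c$ from $x$. As a result, neither the Fisher information nor the Hellinger distance between translates is the right measure of difficulty. For example, the threshold $\alpha=1$ moves to $\alpha=1/(d+1)$.

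Section 2 gives the general bounds. Section 3 treats errors with bounded support and shows a limitation of (1.1). The proofs are in Section 4.

## 2. Optimal strong convergence rates

Put $q=d+2$. For a fixed $f$ satisfying H4, let $\mathcal P(F,c)$ be the set of laws satisfying H5 and H6, with $g(x)$ arbitrary. An order $\epsilon_n$ is *attainable* if some estimates $T_n$ satisfy $T_n-g(x)=O(\epsilon_n)$ a.s. under every law in $\mathcal P(F,c)$. It is *optimal* if, in addition, no estimates satisfy this with $o(\epsilon_n)$. Unless stated otherwise, estimates may depend on $F$, $c$ and $f$.

For $\varphi\in C[0,1]$ and a dyadic interval $Q=[s,t]\subset[0,1]$, set

$$\Delta_Q\varphi=2\varphi\Big(\frac{s+t}2\Big)-\varphi(s)-\varphi(t),\qquad N(\varphi)=\sum_Q\frac{|\Delta_Q\varphi|^{q}}{|Q|}.$$

Suppose that $F$ has a continuous density $p$ vanishing at infinity. Let $\tilde p\in C[0,1]$ be its density-quantile function, defined by $\tilde p\circ F=p$ and $\tilde p(0)=\tilde p(1)=0$. Put

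$$I_d(F)=N(\tilde p)\in(0,\infty].$$

For all other $F$ put $I_d(F)=\infty$.

**Remark 2.1.** With the exponent $2$ in place of $q$, Parseval's identity for the Haar system turns the sum into $\int_0^1(\tilde p')^2$, the Fisher information $I(F)$. In particular $I_d(F)\le(2\|p\|_\infty)^dI(F)$. By the Faber–Schauder description of Besov spaces (Ciesielski, Kerkyacharian and Roynette, 1993), $N(\tilde p)$ is finite exactly when

$$\int_0^1\!\!\int_0^1\frac{|\tilde p(s)-\tilde p(t)|^{d+2}}{|s-t|^3}\,ds\,dt<\infty .$$

Thus only $2/(d+2)$ derivatives of $\tilde p$ are involved. The proofs do not use this equivalence.

**Theorem 2.1.** *Write*

$$\mathcal L(T)=\limsup_n\Big(\frac n{\log\log n}\Big)^{1/q}|T_n-g(x)|,\qquad \mathcal C=\Big(\frac{c^d}{f(x)I_d(F)}\Big)^{1/q}.$$

*There are positive constants $k_d$ and $K_d$, depending only on $d$, such that:*

*(a) For every $F,c,f$ and every sequence of estimates, some law in $\mathcal P(F,c)$ gives $\mathcal L(T)\ge k_d\,\mathcal C$ a.s.*

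*(b) One sequence of estimates, depending on none of $F,c,f$, gives $\mathcal L(T)\le K_d\,\mathcal C$ a.s. under every law satisfying H4 to H6.*

*Hence $(\log\log n/n)^{1/q}$ is always attainable, and it is optimal if and only if $I_d(F)<\infty$.*

To measure the possible gain when $I_d(F)=\infty$, we use finite shifts. For $\delta>0$ let $M_\delta=(F_\delta+F_{-\delta})/2$, and define $\varphi_\delta$ on $[0,1]$ by

$$F_{\pm\delta}=M_\delta\mp\varphi_\delta\circ M_\delta .\tag{2.1}$$

This function is nonnegative, $1$-Lipschitz, symmetric about $1/2$, and zero at $0$ and $1$. Put

$$D(\delta)=N(\varphi_\delta),\qquad \omega(t)=\sup\{\delta>0:D(\delta)\le t\}.$$

**Theorem 2.2.** *Given $F,c,f$, there are constants $a,A>0$ such that:*

*(a) For every sequence of estimates, there is a law in $\mathcal P(F,c)$ under which, with probability at least $1/3$, $|T_n-g(x)|>\frac12\omega(a/n)$ infinitely often.*

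*(b) If the function $F$ is Hölder continuous of some positive order, there are estimates with $|T_n-g(x)|\le3\omega(A\log n/n)$ for all large $n$, a.s. under every law in $\mathcal P(F,c)$.*

*(c) If $F$ has a log-concave density, the bound in (b) can be replaced by $2\omega(A\log\log n/n)$. The probability that this bound fails at time $n$ tends to zero uniformly over $\mathcal P(F,c)$.*

**Remark 2.2.** Part (b) covers every bounded density, and also singular laws such as Cantor's. The lower bounds use conditional laws that may be asymmetric at $u\ne x$. They are not claimed for the smaller model with symmetry at every $u$.

## 3. Errors with bounded support

**Proposition 3.1.** *Let $F$ have density proportional to $(1-y^2)^\alpha$ on $(-1,1)$, with $\alpha\ge0$.*

*(a) If $\alpha>1/(d+1)$, the optimal order is $(\log\log n/n)^{1/q}$.*

*(b) If $\alpha=1/(d+1)$, the optimal order is $(\log\log n/(n\log n))^{1/q}$.*

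*(c) If $\alpha<1/(d+1)$, put $\gamma=1/((1+\alpha)(d+1))>1/q$. Then $(\log\log n/n)^\gamma$ is attainable, and no order $o(n^{-\gamma})$ is.*

For $1/(d+1)<\alpha\le1$ the Fisher information is infinite, and yet the optimal order is the same as for normal errors. In (c) a power of $\log\log n$ is left undetermined.

In case (b), which for $d=1$ is the semicircle law, one might hope to reach the optimal order by letting the score in (1.1) change with $n$. With a nonrandom scale, this cannot be done uniformly over the model.

**Theorem 3.1.** *Let $\alpha=1/(d+1)$. Let $W_{ni}$ be any probability weights depending on $X_1,\dots,X_n$. Let $\Psi_n$ be any nonrandom, odd, continuous, strictly increasing functions, and let $g_n(x)$ solve $\sum_iW_{ni}\Psi_n(Y_i-g_n(x))=0$. There is $a>0$, depending only on $d,c,f$, such that for all large $n$*

$$\sup_{P\in\mathcal P(F,c)}P\big(|g_n(x)-g(x)|>(a/n)^{1/q}\big)\ge\frac1{20}.$$

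For the estimates of Theorem 2.2(c) this supremum tends to zero. They also come from a monotone estimating equation, but the shape of their score changes with $\|X_i-x\|$.

## 4. Proofs

Write $\theta=g(x)$, $R=\|X-x\|$ and $R_i=\|X_i-x\|$. Constants $C_d$ depend only on $d$, while $C$ may also depend on $F,c,f$. By H4, $P(R\le s)\le Cs^d$ for all $s$, and the reverse inequality holds, with another constant, for $s$ in any bounded set.

Step functions have finitely many jumps, and at a jump they take the mean of their one-sided limits. Let $V$ denote total variation. For distribution functions $G$ and $G'$,

$$\Big|\int\xi\,d(G-G')\Big|\le V(\xi)\,\|G-G'\|_\infty .\tag{4.1}$$

The first lemma uses adaptive bisection, as in Birman and Solomjak (1967), and thresholding of Haar coefficients.

**Lemma 4.1.** *Let $\varphi\in C[0,1]$ vanish at $0$ and $1$, and let $r>0$.*

*(a) There is a finite dyadic partition on which the linear interpolant $h_r$ of $\varphi$ satisfies $\|h_r-\varphi\|_\infty\le r$. The function $U(r)=\int(h_r')^2$ is nonincreasing, and*

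$$\|\varphi\|_\infty^q+\int_0^\infty r^{d-1}U(r)\,dr\le C_dN(\varphi).$$

*The partition is trivial if $r\ge\|\varphi\|_\infty$. Otherwise, if $\varphi$ is $1$-Lipschitz, all its cells have length at least $r$.*

*(b) Let $S(r)=\sum_{|\Delta_Q\varphi|>r}(\Delta_Q\varphi)^2/|Q|$, so that $\int_0^\infty r^{d-1}S(r)\,dr=N(\varphi)/d$. There is a step function $\psi_r$ with*

$$-\int\psi_r\,d\varphi=\int\psi_r^2=S(r),\qquad V(\psi_r)\le4S(r)/r .$$

*It is odd about $1/2$ if $\varphi$ is symmetric about $1/2$.*

**Proof.** Let $H_Q$ equal $-1$ on the left half of $Q$, $1$ on the right half, and $0$ elsewhere. These functions are orthogonal, and $-\int H_Q\,d\varphi=\Delta_Q\varphi$. For (b), take the finite sum

$$\psi_r=\sum_{|\Delta_Q\varphi|>r}(\Delta_Q\varphi)H_Q/|Q|.$$

For (a), let $e_Q$ be the supremum distance on $Q$ between $\varphi$ and its chord. Starting from $[0,1]$, bisect each interval for which $e_Q>r$. The process stops, by uniform continuity. Then $U(r)$ is the sum of $(\Delta_Q\varphi)^2/|Q|$ over the bisected intervals. Since $|\Delta_Q\varphi|\le2e_Q$,

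$$\int_0^\infty r^{d-1}U(r)\,dr\le\frac4d\sum_Q\frac{e_Q^q}{|Q|}.$$

Successive interpolation gives

$$e_Q\le\sum_{k\ge0}\max\{|\Delta_{Q'}\varphi|:Q'\subset Q,\ |Q'|=2^{-k}|Q|\}.$$

By Minkowski's inequality, $(\sum_Qe_Q^q/|Q|)^{1/q}\le\sum_k2^{-k/q}N(\varphi)^{1/q}$. The remaining claims follow from $e_{[0,1]}=\|\varphi\|_\infty$ and, in the Lipschitz case, from $e_Q\le|Q|/2$. ∎

Bessel's inequality gives $\sum_Q(\Delta_Q\varphi_\delta)^2/|Q|\le1$. Together with the lemma, this yields

$$\|\varphi_\delta\|_\infty^q/C_d\le D(\delta)\le(2\|\varphi_\delta\|_\infty)^d .\tag{4.2}$$

Now $2\|\varphi_\delta\|_\infty=\|F_{2\delta}-F\|_\infty$ is positive, nondecreasing in $\delta$, and tends to $0$ with $\delta$. Hence $0<\omega(t)\to0$ as $t\to0$.

### Tests and the upper bounds of Theorem 2.2

**Lemma 4.2.** *There are $\kappa=\kappa(d,c,f)>0$ and functions $\chi_\delta(s,y)$ such that $Z_n(\delta,t)=\sum_{i\le n}\chi_\delta(R_i,Y_i-t)$ satisfies, throughout $\mathcal P(F,c)$,*

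$$P\big(Z_n(\delta,\theta-\delta)\le0\big)\le e^{-\kappa nD(\delta)},\qquad P\big(Z_n(\delta,\theta+\delta)\ge0\big)\le e^{-\kappa nD(\delta)}.$$

*If $F$ has a log-concave density, $\chi_\delta$ can be taken nondecreasing in $y$.*

**Proof.** Apply Lemma 4.1(b) to $\varphi_\delta$, and write $S=S(r)$. Let $\bar\psi_r$ be $\psi_r$ clipped to $[-1,1]$, and put $\xi_r=\bar\psi_r\circ M_\delta$, an odd function. We have $|\varphi_\delta'|\le1$ and $(|z|-1)_+\le z^2/4$. Therefore (2.1) and symmetry give

$$\int\xi_r\,dF_\delta=-\int\bar\psi_r\,d\varphi_\delta\ge\frac{3S}4,\qquad\int\xi_r^2\,dF_\delta\le S,\qquad V(\xi_r)\le\frac{4S}r .\tag{4.3}$$

Also $V(\xi_r^2)\le8S/r$. If $\|G-F_\delta\|_\infty\le r/16$, then (4.1) gives $\int\xi_r\,dG\ge S/2$ and $\int\xi_r^2\,dG\le3S/2$. From $e^{-z}\le1-z+z^2$ for $|z|\le1$ we get

$$\int e^{-\xi_r/6}\,dG\le1-S/24.$$

Take $\chi_\delta(s,\cdot)=\xi_{16cs}$. Since $|\Delta_Q\varphi_\delta|\le1$, there is $\kappa>0$ with

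$$E\,S(16cR)=\sum_Q\frac{(\Delta_Q\varphi_\delta)^2}{|Q|}P(16cR<|\Delta_Q\varphi_\delta|)\ge24\kappa D(\delta).$$

Markov's inequality gives the first bound, and reflection gives the second.

If $p$ is log-concave, then $p(y-\delta)/p(y+\delta)$ is nondecreasing, so $\varphi_\delta$ is concave. Replace $\bar\psi_r$ by its nondecreasing rearrangement. This preserves oddness and the $L^2$ norm, does not increase the variation, and does not decrease $-\int\bar\psi_r\varphi_\delta'$. Thus (4.3) still holds. ∎

**Proof of Theorem 2.2(b).** We use a tournament of tests, as in Birgé (1983). Let $\nu$ be the Hölder exponent of $F$. Put

$$\eta_n=n^{-4/\nu},\qquad \Theta_n=\eta_n\mathbb Z\cap[-n,n],\qquad \omega_n=\omega(A\log n/n).$$

Take the tests of Lemma 4.2 for $\mathcal P(F,2c)$. Compare each pair $t<t'$ in $\Theta_n$ with $t'-t>2\omega_n$. Declare $t'$ the winner if $Z_n((t'-t)/2,(t+t')/2)>0$, and $t$ otherwise. Let $T_n$ be the least unbeaten point, or $0$ if there is none.

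Let $\theta_n$ be a grid point nearest to $\theta$. Replace the conditional law by $F_{\theta_n}$ on $\{\|u-x\|\le n^{-3}\}$. For large $n$ the new law belongs to $\mathcal P(F,2c)$, and the law of the sample changes by at most $Cn^{-2}$ in total variation. Hence $\theta_n$ is beaten with probability at most $|\Theta_n|n^{-\kappa A}+Cn^{-2}$, which is summable for large $A$.

Two unbeaten points are within $2\omega_n$ of each other. By (4.2), $\eta_n\le\omega_n$ for large $n$. The Borel–Cantelli lemma concludes the proof. ∎

**Proof of Theorem 2.2(c).** We invert the monotone test, as in Huber (1968). For $2^j\le n<2^{j+1}$ put $\delta_j=2\omega(2^{1-j}\kappa^{-1}\log j)$. Let $T_n=\sup\{t:Z_{2^j}(\delta_j,t)>0\}$, or $0$ if this is not finite. Lemma 4.2 gives $P(|T_{2^j}-\theta|>\delta_j)\le2j^{-2}$ throughout $\mathcal P(F,c)$. Both claims follow. ∎

### Lower bounds

**Lemma 4.3.** *Let $U_\delta$ be the function $U$ of Lemma 4.1(a) for $\varphi_\delta$. For each $r>0$ there are a continuous distribution function $G=G_{\delta,r}$ and a set $B=B_{\delta,r}$ such that $\|G-F_\delta\|_\infty\le4r$. Off $B$, $G$ has a density $L$ with respect to $F_{-\delta}$, and*

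$$\int_{B^c}(L-1)^2dF_{-\delta}+G(B)+F_{-\delta}(B)\le8U_\delta(r).\tag{4.4}$$

*If $r\ge\|\varphi_\delta\|_\infty$, then $G=F_{-\delta}$ and $B$ is empty.*

**Proof.** On a cell $Q$ of the partition put $\ell=-h_r'$. The interval $M_\delta^{-1}(Q)$ has mass $(1\pm\ell)|Q|$ under $F_{\pm\delta}$.

If $\ell\le1/2$, set $dG=L\,dF_{-\delta}$ on this interval, where $L=(1+\ell)/(1-\ell)\le3$. If $\ell>1/2$, set $dG=dF_\delta$ there and include the interval in $B$.

Then $G$ and $F_\delta$ give the same mass to each interval. On an interval of the first kind,

$$G-F_\delta=(L+1)(\varphi_\delta-h_r)\circ M_\delta,$$

which is at most $4r$ in absolute value. The two kinds of interval contribute $4\ell^2|Q|/(1-\ell)$ and $2|Q|$, respectively, to the left side of (4.4). Each contribution is at most $8\ell^2|Q|$. ∎

Two consequences of (4.4) are

$$\int\big(\sqrt{dG}-\sqrt{dF_{-\delta}}\big)^2\le8U_\delta(r),\qquad\int_{B^c}L^2\,dF_{-\delta}\le1+8U_\delta(r).\tag{4.5}$$

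Call a law $P$ with design density $f$ *flat* if its conditional distribution function equals one translate $F_\theta$ throughout a ball centered at $x$. Define $P^\delta$ by replacing it on that ball with

$$G_{\delta,r}(\cdot-\theta-\delta),\qquad r=c\|u-x\|/8,$$

and with $F_{\theta+2\delta}$ at $x$ itself. On the ball, the new conditional law is within $c\|u-x\|/2$ of $F_{\theta+2\delta}$. Nothing changes where $\|u-x\|\ge8\|\varphi_\delta\|_\infty/c$. Put $P^0=P$.

**Lemma 4.4.** *Fix estimates $T_n$, numbers $\epsilon_n>0$ and $\pi\in(0,1]$. Suppose that for every flat $P$, every $m$ and every $\eta>0$, there is $\delta\in[0,\eta)$ with*

$$P^\delta\big(|T_n-\theta-2\delta|>\epsilon_n\text{ for some }n\ge m\big)>\pi-\eta .$$

*Then under some law in $\mathcal P(F,c)$, with probability at least $\pi$, $|T_n-g(x)|>\epsilon_n$ infinitely often.*

**Proof.** We construct flat laws $P_k$ with centers $\theta_k$ and radii $s_k$. Under $P_1$, let $Y\sim F$ be independent of $X$, and put $s_1=\infty$.

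Given $P_k$, the hypothesis provides an arbitrarily small $\delta_k$, a finite $m_k$ and $\zeta_k>0$ with the following property. For $\theta_{k+1}=\theta_k+2\delta_k$, the event

$$E_k=\{|T_n-\theta_{k+1}|>\epsilon_n+\zeta_k\text{ for some }k\le n\le m_k\}$$

has $P_k^{\delta_k}$-probability greater than $\pi-1/k$.

Choose $0<s_{k+1}<\min(s_k,1/k)$ with $m_kP(R\le s_{k+1})\le1/k$. Decrease $\zeta_k$ so that $\|F_{\zeta_k}-F\|_\infty\le cs_{k+1}/2$. Obtain $P_{k+1}$ from $P_k^{\delta_k}$ by using $F_{\theta_{k+1}}$ on the ball of radius $s_{k+1}$. At every later step $l$, require $\delta_l\le2^{-l}\zeta_k$.

Then $\theta_k$ converges to some $\theta$, with $|\theta-\theta_{k+1}|\le\zeta_k$. Let $P$ have conditional law $F_\theta$ at $x$ and agree, for every $k$, with $P_k^{\delta_k}$ outside the ball of radius $s_{k+1}$. For $s_{k+1}<\|u-x\|\le s_k$, its conditional law is within $c\|u-x\|/2+cs_{k+1}/2$ of $F_\theta$. So $P\in\mathcal P(F,c)$.

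Finally, $P(E_k)\ge\pi-2/k$, and on $E_k$ we have $|T_n-\theta|>\epsilon_n$ for some $n\ge k$. ∎

**Proof of Theorem 2.2(a).** Let $\epsilon_n=\frac12\omega(a/n)$. For large $n$ choose $\delta\in(\epsilon_n,2\epsilon_n]$ with $D(\delta)\le a/n$. Let $P$ be flat. By (4.5), Lemma 4.1(a) and the monotonicity of $U_\delta$,

$$\int\big(\sqrt{dP}-\sqrt{dP^\delta}\big)^2\le8E\,U_\delta(cR/8)\le Ca/n .$$

For small $a$, not depending on $P$, the two laws of the sample are therefore within $1/3$ in total variation. The events $\{|T_n-\theta|\le\epsilon_n\}$ and $\{|T_n-\theta-2\delta|\le\epsilon_n\}$ are disjoint. So under $P^0$ or under $P^\delta$, the error exceeds $\epsilon_n$ with probability at least $1/3$. Apply Lemma 4.4. ∎

The iterated logarithm comes from a change of measure on disjoint events, a device found in the proof by Chen and Li (2015) of a bound of Farrell's type. Here the alternatives may have a singular part, which we control through

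$$\beta(\delta)=\int_0^\infty r^{d-1}G_{\delta,r}(B_{\delta,r})\,dr .$$

**Lemma 4.5.** *There is $a_d>0$ with the following property. Let $0<\epsilon_n\to0$, and let $n_j$ be the first $n$ with $\epsilon_n\le2^{-j}/3$. Suppose that*

*(i) $n_jD(2^{-j})\le a_dc^d(\log j)/f(x)$ for large $j$;*

*(ii) $n_j\beta(2^{-j})\to0$ along a set $\mathcal J$ with $\sum_{j\in\mathcal J}j^{-1/2}=\infty$.*

*Then, for any estimates, there is a law in $\mathcal P(F,c)$ under which $|T_n-g(x)|>\epsilon_n$ infinitely often a.s.*

**Proof.** Suppose that the hypothesis of Lemma 4.4 with $\pi=1$ fails for some $P,m,\eta$. Write $P_j=P^{2^{-j}}$ and $t_j=\theta+2^{1-j}$. For a large $j_0$ and $j\ge j_0$, the events

$$A_j=\{|T_{n_i}-t_j|\le2^{-i}/3\text{ for all }j_0\le i\le j\}$$

satisfy $P_j(A_j)\ge\eta$. They are disjoint, since $t_i-t_j\ge2^{-i}$ for $i<j$.

For large $j$, the laws $P_j$ and $P$ differ only on a ball where $f\le2f(x)$. Call an observation *bad* if $Y-\theta-2^{-j}\in B_{2^{-j},cR/8}$. Under $P_j$ this has probability at most $C\beta(2^{-j})$. By (4.5) and Lemma 4.1(a), the likelihood ratio of one observation, set to zero on bad observations, has second moment under $P$ at most

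$$1+C_df(x)c^{-d}D(2^{-j}).$$

For small $a_d$, the $n_j$-th power of this bound is at most $j^{1/2}$.

For large $j\in\mathcal J$, the $P_j$-probability of a bad observation among the first $n_j$ is below $\eta/2$. The Cauchy–Schwarz inequality then gives $(\eta/2)^2\le j^{1/2}P(A_j)$. Hence $\sum_jP(A_j)=\infty$, contradicting disjointness. ∎

**Lemma 4.6.** *If $I_d(F)<\infty$, then $D(\delta)\le C_dI_d(F)\delta^q$ for all $\delta>0$, and $\sum_{j\ge1}2^{jq}\beta(2^{-j})<\infty$.*

**Proof.** Let $k_\rho$ be the interpolant of $\tilde p$ from Lemma 4.1(a) with tolerance $\rho$, and put $J(\rho)=\int(k_\rho')^2$. For a step function $\xi$, the derivative of $s\mapsto\int\xi\,dF_s$ is $\int p(y-s)\,d\xi(y)$. Approximating $p$ by $k_\rho\circ F$ and integrating by parts, we obtain

$$\Big|\frac d{ds}\int\xi\,dF_s\Big|\le\rho V(\xi)+\int|\xi|\,|k_\rho'\circ F_s|\,dF_s .\tag{4.6}$$

Fix $\delta$ and $r$, and take $\rho=r/(32\delta)$.

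For $\xi_r$ and $S=S(r)$ as in (4.3), put

$$v=\max_{|s|\le\delta}\int\xi_r^2\,dF_s,\qquad w=2\delta\sqrt{vJ(\rho)}.$$

Integrate (4.6) within $[-\delta,\delta]$, first for the odd function $\xi_r$ and then for $\xi_r^2$. This gives

$$\tfrac32S\le\tfrac14S+w,\qquad v\le S+\tfrac12S+w .$$

Thus $S\le w$ and $v\le\frac52w$. So $w^2\le10\delta^2J(\rho)w$, and $S(r)\le10\delta^2J(\rho)$. Multiplying by $r^{d-1}$ and integrating in $r$ proves the first claim, by Lemma 4.1.

Next take $\xi=1_B$ with $B=B_{\delta,r}$, and let $m=M_\delta(B)$. By construction, $F_\delta(B)\ge3m/2$ and $F_{-\delta}(B)\le m/2$. The cells have length at least $r$, so $V(1_B)\le2m/r$. Put

$$\zeta(\delta,\rho)=\int_0^1|k_\rho'|\,1\{4\delta|k_\rho'|>1\}.$$

By (4.6), $\frac d{ds}F_s(B)\le F_s(B)/(4\delta)+2\rho m/r+\zeta$. Gronwall's inequality and $e^{1/2}<2$ give

$$\tfrac32m\le2\big(\tfrac12m+\tfrac18m+2\delta\zeta\big).$$

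Hence $G_{\delta,r}(B)\le2m\le32\delta\zeta$, and

$$\beta(\delta)\le C_d\delta^{d+1}\int_0^\infty\rho^{d-1}\zeta(\delta,\rho)\,d\rho.$$

Since $\sum_j2^j\zeta(2^{-j},\rho)\le8J(\rho)$, the second claim follows. ∎

**Proof of Theorem 2.1(a).** We may assume $I_d(F)<\infty$. For $\epsilon_n=k_d\,\mathcal C(\log\log n/n)^{1/q}$ we have $n_j\sim(3k_d\,\mathcal C)^q2^{jq}\log j$. By Lemma 4.6, condition (i) of Lemma 4.5 holds when $k_d$ is small.

Take $\mathcal J=\{j:2^{jq}\beta(2^{-j})\le j^{-1/2}\}$. Lemma 4.6 gives $\sum_{j\notin\mathcal J}j^{-1/2}<\infty$, so (ii) holds too. ∎

### The estimate of Theorem 2.1(b)

Let $\mathcal S$ be the class of odd smooth functions with compactly supported derivative. Put

$$\Gamma(\psi,\rho)=\int\psi'\,dF-\int\psi^2dF-\rho V(\psi),\qquad\Gamma(\rho)=\sup_{\psi\in\mathcal S}\Gamma(\psi,\rho)\ge0 .$$

**Lemma 4.7.** *For every continuous symmetric $F$, $I_d(F)\le C_d\int_0^\infty\rho^{d-1}\Gamma(\rho)\,d\rho$.*

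**Proof.** Assume that the integral is finite. Then the nonincreasing function $\Gamma(\rho)$ is finite for all $\rho>0$. The functional $\Gamma(\cdot,\rho)$ is concave and invariant under $\psi\mapsto-\psi(-\,\cdot)$, so dropping oddness does not change its supremum. Optimizing over multiples of $\psi$ gives

$$\Big|\int\psi'dF\Big|\le\rho V(\psi)+2\Big(\Gamma(\rho)\int\psi^2dF\Big)^{1/2}.$$

Let $F^\epsilon$ be the convolution of $F$ with a smooth symmetric probability kernel on $[-\epsilon,\epsilon]$, and let $p^\epsilon$ be its density. Taking for $\psi$ the smoothed indicator of $(y,z]$, we get

$$|p^\epsilon(z)-p^\epsilon(y)|\le2\rho+2\big(\Gamma(\rho)(F^\epsilon(z)-F^\epsilon(y))\big)^{1/2}.$$

Sending one endpoint to infinity gives $p^\epsilon\le2\rho+2(\Gamma(\rho)\min(F^\epsilon,1-F^\epsilon))^{1/2}$. Since $\rho$ is arbitrary and $F$ is uniformly continuous, the $p^\epsilon$ are uniformly bounded and equicontinuous. By the Arzelà–Ascoli theorem, $F$ has a continuous density $p$, and the last bound shows that $p$ vanishes at infinity.

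Now apply Lemma 4.1(b) to $\tilde p$, and let $\xi=\psi_r\circ F$. Then $\int p\,d\xi=\int\xi^2dF=S(r)$ and $V(\xi)\le4S(r)/r$. Smoothing $\xi/2$ gives $\Gamma(r/16)\ge S(r)/8$. Integrate against $r^{d-1}$. ∎

**Proof of Theorem 2.1(b).** We invert nonnegative supermartingales that carry a correction for model error, an idea used by Wang and Ramdas (2023).

*Construction.* Take a countable subset of $\mathcal S$ that is dense for the norm $\|\psi'\|_\infty+V(\psi)$. Add $0$ and $\tanh$, and close the set under change of sign. A *field* $\psi(\rho,y)$ assigns a member of this set to each $\rho>0$. We require it to be piecewise constant in $\rho$, with finitely many rational breakpoints, and zero for large $\rho$.

Enumerate the fields as $\psi_1,\psi_2,\dots$. Consider those functions $\chi_{kj}(s,y)=2^{-j}\psi_k(2^js,y)$, $k,j\ge1$, that are bounded in absolute value by $1/2$. Put

$$L_n(\chi,t,b)=\sum_{i\le n}\big[\log(1+\chi(R_i,Y_i-t))-bR_iV(\chi(R_i,\cdot))\big].$$

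Call $(t,b)$ *acceptable* if $L_n(\chi_{kj},t,b)<2\log(kj)+\log\log n$ for all these functions with $k,j\le n$. Let $b_n$ be the least $b\in\{2^l:|l|\le n\}$ that belongs to an acceptable pair. The corresponding set of $t$ is open. Let $T_n$ be its first rational point in a fixed enumeration, and put $T_n=0$ if $b_n$ does not exist.

*A basic inequality.* Let $b\in[c,2c)$ be a power of $2$. By oddness, H6 and (4.1), each $\exp L_n(\chi_{kj},\theta,b)$ is a nonnegative supermartingale. So is their sum with weights $(kj)^{-2}$, which is therefore a.s. bounded. Thus $(\theta,b)$ is eventually acceptable. Then $b_n\le b$, so $(T_n,b)$ is acceptable as well.

Fix a field $\psi$ and nonrandom powers of two $\epsilon=\epsilon_n\asymp(\log\log n/n)^{1/q}$. Write

$$\chi(s,y)=\epsilon\psi(bs/\epsilon,y),\quad\rho_i=bR_i/\epsilon,\quad e_i=Y_i-\theta,\quad\theta-T_n=\sigma\delta,$$

where $\sigma=\pm1$ and $\delta\ge0$. The functions $\pm\chi$ have fixed indices $k$, and $j=O(\log n)$. Add the acceptability bounds for $L_n(\sigma\chi,T_n,b)$ and $L_n(-\sigma\chi,\theta,b)$, and use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. Almost surely, for large $n$,

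$$\begin{aligned}\epsilon\sum_i\sigma[\psi(\rho_i,e_i+\sigma\delta)-\psi(\rho_i,e_i)]\le{}&\epsilon^2\sum_i\big[\psi^2(\rho_i,e_i+\sigma\delta)+\psi^2(\rho_i,e_i)\\&\qquad+2\rho_iV(\psi(\rho_i,\cdot))\big]+7\log\log n .\end{aligned}\tag{4.7}$$

Let $v_d$ be the volume of the unit ball, and put $\nu_n=dv_df(x)\,n(\epsilon/b)^d$. Suppose that $w(\rho,y)$ is bounded, measurable, continuous in $y$ and zero for large $\rho$. Then

$$\nu_n^{-1}\sum_iw(\rho_i,e_i)\to\langle w\rangle:=\int_0^\infty\!\!\int\rho^{d-1}w(\rho,y)\,dF(y)\,d\rho\quad\text{a.s.}\tag{4.8}$$

Indeed, the expectations converge by H4 and H6. Bernstein's inequality controls the deviations, because $\nu_n$ grows at least like a power of $n$.

*Consistency.* Take $\psi=1\{\rho\le1\}\tanh y$. The right side of (4.7) is $O(\epsilon^2\nu_n)$. If $\delta\ge\eta>0$ along a subsequence, monotonicity and (4.8) make the left side at least a positive multiple of $\epsilon\nu_n$ there. Hence $\delta\to0$ a.s.

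*The rate.* Let $0<\Lambda<\int\rho^{d-1}\Gamma(\rho)\,d\rho$. A maximum of finitely many of the affine functions $\Gamma(\psi,\cdot)$ is attained by a piecewise constant choice of $\psi$. By density and monotone convergence, there is therefore a field with

$$\langle\psi'\rangle-\langle\psi^2+\rho V(\psi)\rangle\ge\Lambda,$$

where the prime denotes the derivative in $y$. Let $\epsilon$ be the least power of two with $\Lambda\nu_n\epsilon^2\ge\log\log n$. Since $\delta\to0$, Taylor's formula, (4.7) and (4.8) give

$$\delta\,(\langle\psi'\rangle+o(1))\le\epsilon\,\big(2\langle\psi^2+\rho V(\psi)\rangle+7\Lambda+o(1)\big).$$

So $\delta\le(7+o(1))\epsilon$, and $\mathcal L(T)\le C_d(c^d/(f(x)\Lambda))^{1/q}$ a.s. Let $\Lambda$ increase to the integral along a sequence, and apply Lemma 4.7. ∎

### The results of Section 3

**Proof of Proposition 3.1.** We first show that, for a concave $\varphi$ that is symmetric about $1/2$ and zero at the endpoints,

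$$N(\varphi)\asymp\int_0^{1/2}\varphi(t)^q\,t^{-2}\,dt,\tag{4.9}$$

with constants depending only on $d$. Put $a_k=\varphi(2^{-k})$. The integral is comparable to $\sum_k2^ka_k^q$.

The interval $[0,2^{-k}]$ has coefficient $\Delta_k=2a_{k+1}-a_k$. Up to reflection, every other dyadic interval lies in some $[2^{-k-1},2^{-k}]$ with $k\ge1$. There the slope is between $0$ and $2^{k+1}a_k$. So each of the $2^i$ subintervals of length $2^{-k-1-i}$ has $|\Delta_Q\varphi|\le2^{-i}a_k$. As $q>2$, summation gives the upper bound in (4.9). The lower bound follows from $a_k=\sum_{i=1}^k2^{-i}\Delta_{k-i}$ and Minkowski's inequality.

The density $p$ is log-concave, so $\varphi_\delta$ is concave, and so is $\tilde p$ when $\alpha>0$. On $(0,1/2]$ we have $\tilde p(t)\asymp t^{\alpha/(1+\alpha)}$. By (4.9), $I_d(F)<\infty$ exactly when $\alpha>1/(d+1)$. Theorem 2.1 now gives (a).

For $\delta\le1/4$ and $t\le1/2$,

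$$\varphi_\delta(t)\asymp\min\big(t,\ \delta t^{\alpha/(1+\alpha)}\big).\tag{4.10}$$

To see this, write $t=M_\delta(-1+z)$. If $z\ge2\delta$, then $t\asymp z^{1+\alpha}$ and $\varphi_\delta(t)\asymp\delta z^\alpha$. If $z<2\delta$, convexity gives $F(-1+z-\delta)\le F(-1+z+\delta)/3$, so $t/2\le\varphi_\delta(t)\le t\le C\delta^{1+\alpha}$.

By (4.9) and (4.10), $D(\delta)\asymp\delta^q\log(1/\delta)$ in case (b), and $D(\delta)\asymp\delta^{1/\gamma}$ in case (c). Theorem 2.2 gives (c) and the attainability in (b).

For the optimality in (b), put $\tau=\delta^{1+\alpha}$, so that $\tau^{d+1}=\delta^q$. A cell contributing to $B_{\delta,r}$ has a mirror image $[s,t]\subset[0,1/2]$ on which the chord of $\varphi_\delta$ has slope greater than $1/2$. By concavity $\varphi_\delta(t)/t>1/2$, and so $t\le C\tau$. Hence $G_{\delta,r}(B_{\delta,r})\le C\tau$, and $B_{\delta,r}$ is empty for $r>C\tau$. It follows that $\beta(\delta)\le C\delta^q$.

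Take $\epsilon_n=k(\log\log n/(n\log n))^{1/q}$. Then $n_j\asymp k^q2^{jq}(\log j)/j$ for large $j$. For small $k$, both conditions of Lemma 4.5 hold. ∎

**Proof of Theorem 3.1.** Let $a\in(0,1)$ be small. Put

$$\delta=(a/n)^{1/q},\qquad\varphi=\varphi_\delta,\qquad\tau=\delta^{q/(d+1)},\qquad t_0=\tau/a,$$

and take $n$ so large that $t_0<1/2$ and $\delta\le1/4$. Constants $C$ below do not depend on $a$. By (4.10) and concavity, on $(0,1/2)$,

$$\varphi(t)\le\min(t,C\delta t^{1/q}),\qquad0\le\varphi'(t)\le\varphi(t)/t .$$

Let the conditional distribution function at $u$ be

$$M_\delta-(\varphi-c\|u-x\|)_+\circ M_\delta .$$

This law belongs to $\mathcal P(F,c)$ and has $g(x)=\delta$. The variables $t_i=M_\delta(-|Y_i|)$ are independent, uniform on $(0,1/2)$, and independent of the design. Given them and the design, the signs $\varepsilon_i$ of the $Y_i$ are independent with means $\ell_i(t_i)$, where

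$$\ell_i(t)=\varphi'(t)\,1\{\varphi(t)>cR_i\}.$$

Moreover $W_{ni}\Psi_n(Y_i)=\varepsilon_iz_i$, where $z_i=W_{ni}\xi(t_i)$ and $\xi$ is positive and nonincreasing. It suffices to prove that $\sum_i\varepsilon_iz_i<0$ with probability at least $1/20$, since then $g_n(x)<0$.

*Three bounds.* For a uniform empirical distribution function $\mathbb U_n$ and $K\ge1$, one has $P(\sup_t\mathbb U_n(t)/t\ge K)=1/K$ (Daniels, 1945). So with probability at least $0.99$,

$$\#\{i:cR_i\le s\}\le Cns^d\quad\text{for all }s>0.$$

Condition on such a design. Direct integration gives

$$\int_0^{1/2}\ell_i^2\le C\tau,\qquad\sum_i\int_0^{t_0}\ell_i^2\le Cn\int_0^{t_0}\frac{\varphi(t)^q}{t^2}\,dt\le Ca\log\frac ea .\tag{4.11}$$

Also, for $s\le t$,

$$\sum_i\ell_i(s)\ell_i(t)\le Cn\delta^q(st)^{1/q-1}s^{d/q}=Ca\,(st)^{-1/2}(s/t)^{d/(2q)} .$$

After the substitution $t=e^v$, this symmetric kernel acts on $L^2$ as convolution with the integrable function $Ca\,e^{-d|v|/(2q)}$. Hence, for every $h\ge0$,

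$$\sum_i\Big(\int h\,\ell_i\Big)^2\le Ca\int h^2 .\tag{4.12}$$

*The conditional mean is small.* Let $\|z\|$ be the Euclidean norm of $(z_1,\dots,z_n)$. If at most $100$ weights are positive, put $\sigma=0$. Otherwise choose $\sigma>0$ with

$$\sum_iE\min(z_i^2/\sigma^2,1)=100.$$

By Chebyshev's inequality, $\|z\|\ge\sigma$ with probability at least $0.98$. In either case, the set $\mathcal H=\{i:W_{ni}\xi(t_0)>\sigma\}$ has at most $50/t_0$ elements.

Call $i$ *exceptional* if $i\in\mathcal H$ or $t_i<t_0$. By (4.11), the sum of $\ell_i(t_i)^2$ over the exceptional indices has expectation at most $Ca\log(e/a)$. These indices contribute to $\sum_iz_i\ell_i(t_i)$ at most $\|z\|$ times the square root of that sum.

The other indices have $z_i\le\sigma$, so

$$\sum_{i\notin\mathcal H}W_{ni}^2\int_{t_0}^{1/2}\xi^2\le50\sigma^2.$$

By the Cauchy–Schwarz inequality and (4.12), their expected contribution is

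$$2\sum_{i\notin\mathcal H}W_{ni}\int_{t_0}^{1/2}\xi\,\ell_i\le C\sqrt a\,\sigma .$$

For small $a$, Markov's inequality now shows that

$$\sum_iz_i\ell_i(t_i)\le\|z\|/100\tag{4.13}$$

with unconditional probability at least $3/4$.

*The signs.* Condition on the design and on the $t_i$, and assume (4.13). Couple the $\varepsilon_i$ with independent symmetric signs $\varepsilon_i'\le\varepsilon_i$. Since $E(\sum z_i\varepsilon_i')^4\le3\|z\|^4$, the Paley–Zygmund inequality gives

$$P\Big(\sum_iz_i\varepsilon_i'\le-\|z\|/2\Big)\ge\frac3{32}.$$

By (4.13) and Markov's inequality, $P(\sum_iz_i(\varepsilon_i-\varepsilon_i')\ge\|z\|/2)\le1/50$. Therefore, unconditionally,

$$P\Big(\sum_i\varepsilon_iz_i<0\Big)\ge\frac34\Big(\frac3{32}-\frac1{50}\Big)>\frac1{20}.\qquad∎$$
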